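\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A noncommutative Kalman condition]{A noncommutative Kalman condition for coupled parabolic systems with different diffusion operators and switching control}
\author{Claude}
\date{Autonomous unpublished manuscript}

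\begin{abstract}
We study $n$ parabolic equations with different diffusion operators, coupled by a matrix $M$ that does not depend on the space variable. The actuators act in open sets during measurable sets of times. Two classes of operators are treated. The first consists of uniformly elliptic operators $\dv(a_j\nabla)$, in any dimension, whose smooth coefficients jointly satisfy no algebraic differential equation. The second consists of the operators $\partial_x(x^{\alpha_j}\partial_x)$ on $(0,1)$, one for each equation, under an explicit nonresonance condition on the exponents $\alpha_j\in[0,2)$. For constant matrices, we prove that the system is null controllable if and only if the control directions generate $\R^n$ under $M$ and the projections that group the equations by operator. If no two equations share an operator, the matrices may be merely bounded and measurable in time, and it suffices that one active actuator satisfy this condition on a set of times of positive measure. Neither a cascade structure nor any genericity of $M$ is assumed.
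\end{abstract}

\maketitle

\section{Introduction}

A parabolic system can often be steered with fewer controls than equations, and a basic problem is to read from its coefficients when this happens. The answer is known if all the equations are built from a single elliptic operator $A$. With constant matrices, the system $y_t=DAy+My+\chi_GBu$ is null controllable exactly when the pair $(M-\lambda D,B)$ satisfies the Kalman condition at each eigenvalue $\lambda$ of $-A$; see \cite{AK1,LiZ}. In \cite{AFM} this was proved for a degenerate operator $A$, and in \cite{CL} for the Laplacian with measurable control sets. Criteria for matrices that are regular functions of time are given in \cite{AK2,ALL}. In all these systems the dynamics preserves the eigenspaces of $A$.

That structure is lost when the equations carry different operators, and the results known to us then require a special form of the system. Cascade systems are treated in \cite{GT}, and two weakly degenerate equations in \cite{AAHM}. In \cite{DL1,DL2}, systems with $n-1$ controls are studied by algebraic solvability, which also gives generic conditions for two equations. Star and tree like couplings are considered in \cite{LM}, under support conditions that exclude constant coefficients.

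Switching between actuators (see \cite{Z,LuZ}) adds a further constraint, since each actuator is available only on a set of times that may be very irregular. Liu, Wu and Yang \cite{LWY} brought the two questions together. They coupled a heat equation to a degenerate equation by bounded functions of time, and asked for null controllability under an arbitrary measurable switching law \cite[Remark 1.6]{LWY}. Their analysis treats the modes of equal index of the two operators as a closed system. This requires the two eigenbases to coincide, so we do not use their results.

In this paper we show that systems with sufficiently different operators obey a rank condition of their own. It involves no eigenvalues, and it is weaker than the condition for commuting operators.

We first fix the notation. Let $T>0$, $\Omega\subset\R^d$ and $A_j=\dv(a_j\nabla)$ for $1\le j\le r$. Let $P_1,\dots,P_r$ be diagonal $n\times n$ matrices with entries $0$ or $1$ and with sum $I$. The matrix $P_j$ selects the equations that carry $A_j$, and we put $\cA=\sum_jP_jA_j$. For $1\le k\le m$, let $G_k\subset\Omega$ be nonempty and open, and let $E_k\subset(0,T)$ be measurable with $|E_k|>0$. We consider
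\begin{equation}\label{main}
y_t=\cA y+M(t)y+\sum_{k=1}^m\chi_{E_k}\chi_{G_k}B_k(t)u_k\ \text{ in }\Omega\times(0,T),\qquad y(0)=y_0\in L^2(\Omega)^n,
\end{equation}
where $M\in L^\infty(0,T;\R^{n\times n})$ and $B_k\in L^\infty(0,T;\R^{n\times m_k})$. A switching law corresponds to disjoint sets $E_k$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and we assume one of the following conditions.

\begin{itemize}
\item[$(H_1)$] $\Omega$ is a bounded connected smooth domain, the $a_j\in C^\infty(\overline\Omega)$ are positive, and the boundary conditions are of Dirichlet type. Each $G_k$ contains a point at which the Taylor series of the functions $\partial^\gamma a_j$ ($\gamma\in\N^d$, $1\le j\le r$) are algebraically independent over $\R$. We also allow $a_1\equiv1$, in which case $j=1$ is left out of this list.
\item[$(H_2)$] $\Omega=(0,1)$, $r=n$, $P_j$ selects the $j$th equation, and $a_j=x^{\alpha_j}$ with $\alpha_j\in[0,2)$. The boundary conditions are $y_j(1)=0$, together with $y_j(0)=0$ if $\alpha_j<1$ and $(x^{\alpha_j}\partial_xy_j)(0)=0$ if $\alpha_j\ge1$. Moreover,
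\begin{equation}\label{nonres}
\sum_{j=1}^n\epsilon_j(2-\alpha_j)\notin\{0,1\}\quad\text{for every nonzero }\epsilon\in\{-1,0,1\}^n.
\end{equation}
\end{itemize}
In both cases $\cA$ is self-adjoint and negative, with compact resolvent, so \eqref{main} is well posed in $L^2(\Omega)^n$. The system is \emph{null controllable} if for every $y_0$ there are square integrable controls for which $y(T)=0$.

For constant matrices $M$ and $B$, let $\cK(M,B)$ be the smallest subspace of $\R^n$ that contains the columns of $B$ and is invariant under $M,P_1,\dots,P_r$. It is spanned by the columns of the matrices
\begin{equation}\label{words}
P_{j_l}M\cdots P_{j_1}MP_{j_0}B,\qquad 0\le l\le n-1.
\end{equation}

\begin{theorem}\label{thm1}
Assume $(H_1)$ or $(H_2)$, and let $M,B_1,\dots,B_m$ be constant. Then \eqref{main} is null controllable if and only if
\begin{equation}\label{kalman}
\cK(M,B_1)+\dots+\cK(M,B_m)=\R^n.
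\end{equation}
In that case the controls can be chosen so that $\sum_k\|u_k\|_{L^\infty}\le C\|y_0\|$, with $C$ independent of $y_0$.
\end{theorem}

For $r=1$, \eqref{kalman} is Kalman's condition. At the other extreme, suppose that each $P_j$ has rank one, and draw an arrow $i\to l$ when $M_{li}\neq0$. Then $\cK(M,B)=\R^n$ means that every index can be reached from an index whose row in $B$ is nonzero. In this case no regularity in time is needed.

\begin{theorem}\label{thm2}
Assume $(H_2)$, or assume $(H_1)$ with each $P_j$ of rank one. Let $M$ and the $B_k$ be bounded and measurable. Suppose that, for some $k$, we have $\cK(M(t),B_k(t))=\R^n$ for all $t$ in a subset of $E_k$ of positive measure. Then \eqref{main} is null controllable, with $\sum_k\|u_k\|_{L^\infty}\le C\|y_0\|$.
\end{theorem}

Thus \eqref{kalman}, rather than the spectral Kalman condition, describes the typical system:

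\begin{theorem}\label{thm3}
Fix a bounded connected smooth domain $\Omega$, the sets $G_k$, and $r$. The tuples $(a_1,\dots,a_r)$ satisfying $(H_1)$ are residual among the positive tuples in $C^\infty(\overline\Omega)^r$. For each $n$, there is an open dense set of positive tuples for which Theorems \ref{thm1} and \ref{thm2} hold without the independence assumption in $(H_1)$. This set does not depend on $M$, $B_k$, $E_k$ or $T$.
\end{theorem}

The controllability statements come from an estimate for the adjoint system
\begin{equation}\label{adj}
-w_t=\cA w+M(t)^\top w,\qquad w(T)=w_T\in L^2(\Omega)^n.
\end{equation}

\begin{theorem}\label{thm4}
Under the assumptions of Theorem \ref{thm1} together with \eqref{kalman}, or under those of Theorem \ref{thm2}, there is $C>0$ such that every solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|w(0)\|\le C\sum_{k=1}^m\int_{E_k}\int_{G_k}|B_k^\top w|\,dx\,dt.
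\end{equation}
\end{theorem}

We add three comments.

\begin{remark}
Consider the following four equations with one control:
\[
(\partial_t-A_1)y_1=\chi_Gu,\quad(\partial_t-A_2)y_2=y_1,\quad(\partial_t-A_2)y_3=\chi_Gu,\quad(\partial_t-A_1)y_4=y_3.
\]
If $A_2$ is a multiple of $A_1$, the control has no effect on $y_2-y_4$, and null controllability fails. Yet \eqref{kalman} holds, so the system is null controllable under $(H_1)$. Its controllability is due entirely to the failure of $A_1$ and $A_2$ to commute. By H\"older's theorem on the Gamma function, $a_1=1$ and $a_2=\Gamma(1+x)$ on $(0,1)$ satisfy $(H_1)$.
\end{remark}

\begin{remark}
Condition \eqref{nonres} excludes finitely many hyperplanes. It holds, for instance, for the exponents $0,\frac32,\frac74,\frac{15}8,\dots$. In the setting of Theorem \ref{thm2}, suppose that for almost every $t$ the graph of $M(t)$ is strongly connected and no $B_k(t)$ vanishes. Then the system is null controllable under every measurable switching law. For $n=2$, $\alpha_1=0$ and $\alpha_2\in(0,2)\setminus\{1\}$, the theorem answers the question of \cite[Remark 1.6]{LWY} whenever, in the notation used there, $\int_E|c|+\int_F|b|>0$. For time-dependent matrices we prove sufficiency only.
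\end{remark}

\begin{remark}
The main point is a splitting property: a linear relation between the gradients of the components of a solution holds separately within each group $P_j$. We prove it for formal solutions over an arbitrary differential field, and then transfer it, with polynomial loss, to solutions with measurable coefficients. The idea of recovering the state by differentiating the observation is dual to the algebraic solvability method of Gromov \cite{Gr} and Coron--Lissy \cite{CoL}. That method differentiates the coefficients, which is not possible here. Condition \eqref{kalman} is known in the realization theory of noncommutative linear systems \cite{BGM}, and graph conditions go back to Lin's structural controllability \cite{Lin}, where they concern generic values of the entries.
\end{remark}

Section 2 contains the splitting property and a Carleman estimate. In Section 3.1 we derive a local observability estimate under either hypothesis, and in Section 3.2 we make it global under $(H_1)$. Sections 4.1 and 4.2 treat $(H_2)$. The necessity of \eqref{kalman} is proved in Section 4.3.

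\section{Notations and Auxiliary Conclusions}

We reverse time in \eqref{adj}. With $U(t)=w(T-t)$ and $V(t)=M(T-t)^\top$,
\begin{equation}\label{U}
U_t=\cA U+V(t)U.
\end{equation}
Let $K=\|V\|_{L^\infty}$, so that $\|U(t)\|\le e^{K(t-t_0)}\|U(t_0)\|$ for $t\ge t_0$. Since $V$ commutes with spatial derivatives, the usual interior energy estimates give, for $\omega\Subset\Omega$ and $l\in\N$,
\begin{equation}\label{reg}
\|U(t)\|_{C^l(\overline\omega)}+\|U_t(t)\|_{C^l(\overline\omega)}\le C_l(t-t_0)^{-C_l}\|U(t_0)\|\quad\text{for a.e. }t\in(t_0,\min\{T,t_0+1\}).
\end{equation}
In particular, all spatial derivatives of $U$ are locally Lipschitz in time. The letter $b$ always denotes a row vector of length $n$, and $b\nabla U=\sum_ib_i\nabla U_i$.

\subsection{Linear Relations For Formal Solutions}

Let $\F\supset\R$ be a field with a derivation $D$, which plays the role of $\partial_t$. It acts on formal power series over $\F$ coefficient by coefficient, and so commutes with the spatial derivatives. In this subsection the entries of $V$ and $b$ belong to $\F$.

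\begin{lemma}\label{alg1}
Let $a_1,\dots,a_r\in\F[[x_1,\dots,x_d]]$ be nonzero, with $Da_j=0$. Suppose that, for each $j\ge2$, the series $\partial^\gamma a_j$ are algebraically independent over the field $\F_j$ generated by $\F$ and all $\partial^\gamma a_i$, $i\ne j$. If a vector $U$ of formal series satisfies $DU=\cA U+VU$ and $b\nabla U=0$, then $bP_j\nabla U=0$ for all $j$.
\end{lemma}

\begin{proof}
Since $\sum_jP_j=I$, it suffices to treat a fixed $j\ge2$.

{\it Step 1. Linearization with respect to $a_j$.} Let $\mathbb E$ be the fraction field of $\F[[x]]$, and consider the K\"ahler differentials of $\mathbb E$ over $\F_j$. Each $\delta\in\{D,\partial_1,\dots,\partial_d\}$ preserves $\F_j$. Hence it acts on differentials by $\delta(f\,dg)=\delta f\,dg+f\,d(\delta g)$, and these actions commute (see \cite{Jo}). Put $\beta=da_j$ and $v=dU$. Then
\begin{equation}\label{lin}
D\beta=0,\qquad Dv=\cA v+Vv+P_j\dv(\beta\nabla U),\qquad b\,\partial_1v=0.
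\end{equation}

Let $\cD=\mathbb E[\partial_1,\dots,\partial_d]$, and let $\cD_l$ be the space of operators of order at most $l$. In characteristic zero, algebraically independent elements have linearly independent differentials. Therefore $\cN=\cD\beta$ is a free $\cD$-module. Filter $\cM=\cN+\sum_i\cD v_i$ by $\cM_l=\cD_l\beta+\sum_i\cD_lv_i$. The graded module of $\cM$ is finitely generated over the Noetherian ring $\mathbb E[\xi]$, and hence so is that of $\cN$ with the induced filtration. Lifting finitely many homogeneous generators, we find an integer $c$ such that
\begin{equation}\label{AR}
\cN\cap\cM_l\subset\cD_{l+c}\,\beta\quad\text{for all }l.
\end{equation}

{\it Step 2. Symbols.} Consider expressions $Qv+R\beta$, where $Q$ is a row of operators of order at most $l$ and $R\in\cD_{l-1}$. Let $(q,\rho)$ be the symbols of $Q$ and $R$ of degrees $l$ and $l-1$. Using \eqref{lin}, the operators $D$ and $A_i$ produce expressions of the same kind with $l+2$ in place of $l$. On symbols, $A_i$ is multiplication by $a_i|\xi|^2$, and
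\[
D(q,\rho)=\Big(|\xi|^2\sum_ia_i\,qP_i,\ \ qP_j(\xi\cdot\nabla U)\Big).
\]
The linear form $L(q,\rho)=a_j|\xi|^2\rho-qP_j(\xi\cdot\nabla U)$ satisfies $L\circ D=0$. Put
\[
\Pi=(D-A_1)\cdots(D-A_r),\qquad\pi=\prod_i(-a_i|\xi|^2)\ne0.
\]
Then $\Pi(q,\rho)=(0,\rho')$, where $a_j|\xi|^2\rho'=\pi L(q,\rho)$. In particular, $\Pi$ raises the order of a nonzero $R\beta$ by exactly $2r$. It maps $Qv$, with $Q$ of order at most $l$, to $Q'v+R'\beta$ with both orders at most $l+2r-1$.

{\it Step 3.} Suppose that $bP_j\nabla U\ne0$. Then $L(\xi_1b,0)\ne0$. By Step 2 and induction on $p\ge1$,
\[
0=\Pi^p(b\,\partial_1v)=Q_pv+R_p\beta,
\]
where $Q_p$ has order at most $1+(2r-1)p$ and $R_p$ has order exactly $2rp$. For large $p$ this contradicts \eqref{AR}.
\end{proof}

For the degenerate operators we use a logarithmic variable $\zeta$. Write $\theta=d/d\zeta$, $x^\gamma=e^{\gamma\zeta}\in\F[[\zeta]]$ and $\nu_j=2-\alpha_j$.

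\begin{lemma}\label{alg2}
Assume \eqref{nonres}. Let $\kappa_j\in\F\setminus\{0\}$, and suppose that $D\kappa_j=D\nu_j=0$. If $U\in\F[[\zeta]]^n$ satisfies
\begin{equation}\label{euler}
\kappa_jx^{-\nu_j}\theta(\theta+1-\nu_j)U_j=DU_j-(VU)_j,\qquad1\le j\le n,
\end{equation}
and $b\,\theta U=0$, then $b_j\theta U_j=0$ for all $j$.
\end{lemma}

\begin{proof}
The first three steps produce an expansion of $U$ at the degenerate point $x=0$. The last one counts its leading exponents.

Let $\mathbb K\subset\F((\zeta))$ be the field generated over $\F$ by the $x^\gamma$, for $\gamma$ in the additive group generated by $1,\nu_1,\dots,\nu_n$. These series are linearly independent over $\F$. So $|\sum c_\gamma x^\gamma|=\max\{e^{-\gamma}:c_\gamma\neq0\}$ defines an ultrametric absolute value on $\mathbb K$, trivial on $\F$. We have $|\theta f|\le|f|$ and $|Df|\le|f|$, and $|\theta f|=|f|$ if $|f|>1$.

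{\it Step 1.} Let $\cM_0$ be a $\mathbb K$-space of finite dimension $p$, with commuting actions of $\theta$ and $D$ that obey the Leibniz rule. Give it the maximum norm of a basis. Let $\rho_D=\max\{1,\lim_l\|D^l\|^{1/l}\}$, and define $\rho_\theta$ likewise. We claim that $\rho_D\le\rho_\theta$.

We may complete $\mathbb K$ in this step. Suppose that $\rho_\theta<r_1<\rho_D<r_2$. In the norm $\sup_{i,l}r_1^{-i}r_2^{-l}\|\theta^iD^lz\|$, we have $\|\theta\|\le r_1$ and $\|D\|\le r_2$. Every ultrametric norm on $\cM_0$ is within a factor $1+\e$ of one with an orthogonal basis \cite[\S1.3]{Ke}. After an arbitrarily small increase of $r_1$ and $r_2$, we may thus assume that there is such a basis. In it, write $\theta$ and $D$ as the coordinatewise derivations plus matrices $X$ and $Y$. Then $\|X\|\le r_1$ and $\|Y\|\le r_2$. Commutation gives $\theta Y-DX+[X,Y]=0$, so
\[
\theta\tr Y^l=l\tr(Y^{l-1}DX),\qquad\text{and hence}\qquad|\tr Y^l|\le r_1r_2^{l-1}.
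\]
By Newton's identities, the $l$th coefficient of the characteristic polynomial of $Y$ obeys the same bound. The Cayley--Hamilton theorem gives $\|Y^p\|\le r_1r_2^{p-1}$. Since $\|D^p-Y^p\|\le r_2^{p-1}$, we get $\rho_D^p\le r_1r_2^{p-1}$. This is false for $r_2$ close to $\rho_D$, and the claim follows.

{\it Step 2. A norm.} Put $Z=(U,\theta U)$. Equation \eqref{euler} has the form
\begin{equation}\label{first}
\theta Z=\Big(J+\sum_jx^{\nu_j}Q_j\Big)Z.
\end{equation}
Here $J$ is a matrix over $\Q(\nu_1,\dots,\nu_n)$ with eigenvalues $0$ and $\nu_j-1$, and the $Q_j$ are matrices over $\F[D]$ of degree at most one in $D$. Let $\cM\subset\F((\zeta))$ be the $\mathbb K[D]$-module generated by the entries of $Z$. It is stable under $\theta$.

The ring $\mathbb K[D]$ is left and right Euclidean. Hence $\cM$ is the direct sum of a free module and of its torsion submodule $\cM_0$, which has finite dimension over $\mathbb K$. The space $\cM_0+\theta\cM_0$ is finite dimensional and stable under $D$, so $\theta\cM_0\subset\cM_0$. Give $\cM$ the maximum norm of the $\mathbb K$-basis formed by a basis of $\cM_0$ and the $D^lf_i$, where the $f_i$ are free generators of the complement. Then $\|D^l\|\le C_\varrho\varrho^l$ on $\cM$ for every $\varrho>\rho_D$.

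By \eqref{euler}, $\theta^iZ$ is a combination of the entries of the $D^lZ$ with $l\le(i+1)/2$, with coefficients of absolute value at most $1$. By the Leibniz rule, $\|\theta^iz\|\le C_{z,\varrho}\varrho^{i/2}$ for each $z\in\cM$. Thus $\rho_\theta\le\rho_D^{1/2}$ on $\cM_0$, and Step 1 gives $\rho_D=1$.

Let $\nu=\min_j\nu_j$, fix $1<\varrho<e^\nu$, and put
\[
\|z\|_*=\inf\Big\{\max_{l,i}|f_{l,i}|\varrho^l:\ z=\sum f_{l,i}D^lZ_i,\ f_{l,i}\in\mathbb K\Big\}.
\]
Since $\rho_D=1$, we have $\|z\|\le C\|z\|_*$, so $\|\cdot\|_*$ is a norm. Clearly $\|D\|_*\le\varrho$, and \eqref{first} gives $\|\theta\|_*\le1$.

{\it Step 3. Frobenius expansion.} Adjoin an indeterminate $\ell$, which stands for $\log x$, with $\theta\ell=1$ and $D\ell=0$. Let $\widehat\cM$ be the completion of $\cM[\ell]$ for the maximum of the norms $\|\cdot\|_*$ of the coefficients. The kernel $H$ of $\theta$ in $\widehat\cM$ is an $\F$-space stable under $D$.

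For $\gamma\in\sum_j\N\nu_j$, solve successively
\[
\Phi_0=I,\qquad(\gamma+\partial_\ell)\Phi_\gamma-[J,\Phi_\gamma]=\sum_jQ_j\Phi_{\gamma-\nu_j},
\]
where $\Phi_\gamma=0$ for all other $\gamma$. There are solutions that are matrices over $\F[D][\ell]$ of degree at most $\gamma/\nu$ in $D$. Then $\|x^\gamma\Phi_\gamma\|_*\le(e^{-\nu}\varrho)^{\gamma/\nu}$. So $\Phi=(\sum_\gamma x^\gamma\Phi_\gamma)x^J$ is an invertible operator on $\widehat\cM^{2n}$, where $x^J$ is $\exp(\ell J)$ with $e^{\lambda\ell}$ read as $x^\lambda$. By \eqref{first}, $\theta(\Phi^{-1}Z)=0$. We obtain a convergent expansion
\begin{equation}\label{frob}
U=\sum_\beta x^\beta u_\beta(\ell),\qquad u_\beta\in H[\ell]^n,
\end{equation}
with finitely many exponents below any given bound.

Such expansions are unique. Indeed, among finitely many terms, any one can be isolated by a real polynomial in $\theta$. Such a polynomial has norm at most $1$, so it does not enlarge the tail. The powers of $\ell$ are then separated by applying $\theta$. Hence \eqref{euler} and $b\,\theta U=0$ hold for \eqref{frob} term by term. Embed the $\F$-space $H$ in a field $\F'\supset\F$, for instance the fraction field of its symmetric algebra, and regard \eqref{frob} as a formal series over $\F'$.

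{\it Step 4. Leading exponents.} Order the monomials $x^\beta\ell^i$ by increasing $\beta$ and then by decreasing $i$. Let $W$ be the $\F'$-span of $1,U_1,\dots,U_n$. Its nonzero elements have exactly $\dim W$ different leading monomials. Take these as the vertices of a graph, and add one more vertex $*$, to which we assign the exponent $-1$.

For each $j$ with $\theta U_j\ne0$ we draw one edge. Let $f\in W$ be $U_j$ with its constant term removed, and let $\beta$ be its leading exponent. If $\beta=\nu_j-1$, join the leading monomial of $f$ to $*$. Otherwise $\theta(\theta+1-\nu_j)f$ also has leading exponent $\beta$. By \eqref{euler}, the series
\[
\kappa_jx^{-\nu_j}\theta(\theta+1-\nu_j)f-Df
\]
belongs to $W$, and its leading exponent is $\beta-\nu_j$. Join its leading monomial to that of $f$.

In both cases the exponents at the ends of the edge differ by $\nu_j$. By \eqref{nonres}, the graph has no cycle and no path from $*$ to the monomial $1$. A forest with $\dim W+1$ vertices and at least two components has at most $\dim W-1$ edges. Therefore $1$ and the nonconstant $U_j$ are linearly independent. Since $bU$ is constant, $b_j=0$ whenever $\theta U_j\ne0$.
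\end{proof}

Some nonresonance is needed in this lemma. For the exponents $0$ and $1$ and $V=0$, the local solution $U=(x,x+t)$ has two equal nonzero gradients.

\subsection{A Quantitative Splitting Property}

Let $x_0$ be one of the points in $(H_1)$, or any point of $(0,1)$ under $(H_2)$.

\begin{proposition}\label{split}
There is an integer $N$ with the following property. Let $|x-x_0|\le1/N$ and $0<\eta\le1/N$, and let $J$ be an interval of length at most $1$. Let $U$ solve \eqref{U} on $J$, with $V$ measurable, $|V|\le1/\eta$, and $|\partial^\gamma U(x,t)|\le1/\eta$ for $|\gamma|\le N$ and $t\in J$. Then the set of $t\in J$ for which some $b$ satisfies
\begin{equation}\label{bad}
|b|\le\frac1\eta,\qquad\max_{1\le|\gamma|\le N}|b\,\partial^\gamma U(x,t)|\le\eta^N,\qquad\max_j|bP_j\nabla U(x,t)|\ge\eta
\end{equation}
has measure at most $\eta$. If $(H_1)$ holds with no index left out, one $N$ serves for all tuples in a $C^\infty$ neighbourhood of $(a_1,\dots,a_r)$.
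\end{proposition}

\begin{proof}
The set in question is closed in $J$. Suppose that for every large $N$ there is a counterexample, with a set $S$ of measure greater than $\eta$. For the last assertion, the coefficients also depend on $N$ and converge to the given ones. We omit the index $N$.

{\it Step 1. Choice of two times.} Let $z(t)$ be the list of all Taylor coefficients at $x$ of $U(\cdot,t)$ and of the $a_j$. Under $(H_2)$, add $x$ and the $\alpha_j$ to the list. Enumerate as $f_1,f_2,\dots$ the polynomials in these variables with rational coefficients. Choose integers $k=k_N\to\infty$ with $k^{k+3}\le N$.

For each $t\in S$, one of the $k+1$ disjoint intervals $(\eta^{k^{l+1}},\eta^{k^l}]$, $0\le l\le k$, contains none of the numbers $|f_i(z(t))|$, $i\le k$. Since $(k+1)2^k\le1/\eta$, there are a number $\rho=\eta^{k^l}$ and a set $S'\subset S$ with $|S'|\ge\eta^2$ such that, for each $i\le k$,
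\begin{equation}\label{gap}
\text{either }|f_i(z)|>\rho\text{ on }S',\quad\text{or }|f_i(z)|\le\rho^k\text{ on }S'.
\end{equation}
Note that $\rho\le\eta$ and $\eta^N\le\rho^k$. Cover $J$ by at most $2\rho^{-k/2}$ intervals of length $\rho^{k/2}$. One of them meets $S'$ in measure greater than $\rho^{k/2+3}$. So there are
\[
t,\ t+h\in S',\qquad\rho^{k/2+3}\le h\le\rho^{k/2}.
\]
Let $b$ satisfy \eqref{bad} at this $t$.

{\it Step 2. A differential field.} Fix a free ultrafilter on the integers $N$, and understand inequalities along it. Call a real sequence moderate if it is bounded by $\rho^{-C}$ for some $C$, and negligible if it is bounded by $\rho^C$ for every $C$. The moderate sequences modulo the negligible ones form a field $\F\supset\R$, Robinson's asymptotic field \cite{LR}. Denote by $z^*$, $\dot z^*$, $V^*$ and $b^*$ the classes, entry by entry, of
\[
z(t),\qquad\frac{z(t+h)-z(t)}h,\qquad\frac1h\int_t^{t+h}V,\qquad b.
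\]
The entries of $z^*$ define formal series $U^*$ and $a_j^*$.

By \eqref{U}, each fixed entry of $z$ has a Lipschitz constant $O(\eta^{-2})$. Since $h$ is negligible, integration of \eqref{U} over $(t,t+h)$ shows that the entries of $\dot z^*$ belonging to $U$ are the coefficients of $\cA^*U^*+V^*U^*$. Here $\cA^*$ is formed with the $a_j^*$. The other entries of $\dot z^*$ vanish.

Let $f=f_i$ satisfy $f(z^*)=0$. Then the second alternative of \eqref{gap} holds, so
\[
h^{-1}|f(z(t+h))-f(z(t))|\le2\rho^{k/2-3}.
\]
Taylor's formula, whose remainder here is $O(h\eta^{-C})$, gives $\nabla f(z^*)\cdot\dot z^*=0$. Consequently $f(z^*)\mapsto\nabla f(z^*)\cdot\dot z^*$ is a well defined derivation from $\Q[z^*]$ to $\F$. In characteristic zero it extends to a derivation $D$ of $\F$. Thus
\[
DU^*=\cA^*U^*+V^*U^*,\qquad Da_j^*=0.
\]
By \eqref{bad}, $b^*\nabla U^*=0$, whereas $b^*P_j\nabla U^*$ has a nonzero constant term for some $j$.

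{\it Step 3. Contradiction.} Assume $(H_1)$. Take finitely many distinct monomials in the derivatives listed there. Their Taylor series at $x_0$ are linearly independent, so some minor of their coefficients is nonzero. Along our sequence, the same minor at $x$ converges to this value, so its class in $\F$ is nonzero. Hence the corresponding $\partial^\gamma a_j^*$ are algebraically independent over $\F$, and Lemma \ref{alg1} is contradicted.

Assume $(H_2)$, and let $x^*$ be the class of $x$. Then $a_j^*(X)=a_j^*(0)(1+X/x^*)^{\alpha_j}$ and $Dx^*=D\alpha_j=0$. The substitution $X=x^*(e^\zeta-1)$ commutes with $D$ and gives \eqref{euler} with $\kappa_j=a_j^*(0)/(x^*)^2$. This contradicts Lemma \ref{alg2}.
\end{proof}

\subsection{A Carleman Estimate}

Proposition \ref{split} concerns gradients only. To recover the constants, we need the estimate of Fursikov and Imanuvilov \cite{FI} for functions whose boundary values are constant in space.

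Let $O$ be a bounded connected smooth domain. Let $a>0$, $\Phi$ and $\mu$ be smooth, with $a$ independent of time. For a scalar function $Y$, put $v=e^\Phi Y$, $\beta=2a\nabla\Phi$, $q=\Phi_t+a|\nabla\Phi|^2$, and
\[
S_1=v_t+\beta\cdot\nabla v+\mu v,\qquad S_2=-\dv(a\nabla v)-qv.
\]
Then
\begin{equation}\label{conj}
S_1+S_2=e^\Phi(Y_t-\dv(a\nabla Y))+(\mu-\tfrac12\dv\beta)v.
\end{equation}
If $v$ vanishes at both ends of the time interval, integration by parts gives
\begin{equation}\label{id}
\begin{split}
2\iint S_1S_2={}&\iint\Big[2a\sum_{i,l}\partial_i\beta_l\,\partial_iv\,\partial_lv+(2a\mu-\dv(a\beta))|\nabla v|^2\Big]\\
&+\iint\big[q_t+\dv(q\beta)-2\mu q-\dv(a\nabla\mu)\big]v^2\\
&+\int\!\!\int_{\partial O}\big[-2aS_1\partial_{\mathbf n}v+\beta\cdot\mathbf n\,(a|\nabla v|^2-qv^2)+a\,\partial_{\mathbf n}\mu\,v^2\big],
\end{split}
\end{equation}
where $\mathbf n$ is the outer normal.

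Let $\omega_2\Subset\omega_1\Subset O$ be nonempty and open. By \cite[Lemma 1.1]{FI}, there is a smooth $\psi$ that is positive in $O$, zero on $\partial O$, and has no critical point in $\overline O\setminus\omega_2$. For $0<t<s\le1$ set
\[
\tau=\sigma\Big(\frac1t+\frac1{s-t}\Big),\qquad\Phi=\tau\big(e^{\lambda\psi}-2e^{\lambda\max\psi}\big).
\]

\begin{lemma}\label{carl}
Let the $a_j$ be smooth and positive on $\overline O$. There are $\lambda,\sigma,C$, independent of $s$, with the following property. If $Y\in L^2(0,s;H^2(O)^n)\cap H^1(0,s;L^2(O)^n)$ coincides on $\partial O$ with a solution $c(t)$ of $c'=Vc$, then
\[
\iint\tau^3e^{2\Phi}|Y|^2+\int\!\!\int_{\partial O}\tau^3e^{2\Phi}|c|^2\le C\iint e^{2\Phi}|Y_t-\cA Y-VY|^2+C\int\!\!\int_{\omega_1}\tau^3e^{2\Phi}|Y|^2.
\]
\end{lemma}

\begin{proof}
Apply \eqref{id} to each component, with $\mu=2a\tau\lambda^2e^{\lambda\psi}|\nabla\psi|^2$. Put $q_0=a|\nabla\Phi|^2$. The first integrand is at least $(a\mu-C\tau\lambda e^{\lambda\psi})|\nabla v|^2$, and
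\[
\dv(q_0\beta)-2\mu q_0\ge\mu q_0-C(\tau\lambda e^{\lambda\psi})^3.
\]
Fix $\lambda$ so that these coefficients exceed $c_1\tau$ and $c_1\tau^3$ outside $\omega_2$, for some $c_1>0$. We have $\tau\ge\sigma$, $|\tau'|\le\tau^2/\sigma$ and $|\tau''|\le2\tau^3/\sigma^2$. So the remaining interior terms are $O(\tau^3/\sigma)v^2$.

On $\partial O$ the tangential gradient of $v$ vanishes and $\beta=-|\beta|\mathbf n$. The boundary integrand therefore equals
\[
|\beta|\big(a|\partial_{\mathbf n}v|^2+qv^2\big)-2a\,\partial_{\mathbf n}v\,(v_t+\mu v)+a\,\partial_{\mathbf n}\mu\,v^2.
\]
Since $c'=Vc$, we have $|v_t+\mu v|\le C\sigma^{-1}\tau^2e^\Phi|c|$ there. For large $\sigma$, the sum over the components is at least a positive multiple of $\tau^3e^{2\Phi}|c|^2$.

In \eqref{conj}, $\mu-\frac12\dv\beta=O(\tau)$. This term and the coupling are absorbed for large $\sigma$. Finally, the integral of $\tau|\nabla v|^2$ over $\omega_2$ is removed by multiplying \eqref{conj} by $\tau\chi^2v$, where $\chi\in C_c^\infty(\omega_1)$ equals $1$ on $\omega_2$.
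\end{proof}

\section{Observability estimate and Null controllability for non-degenerate systems}

\subsection{Some Observability Results}

In this subsection either $(H_1)$ or $(H_2)$ holds. We consider a single actuator $(G,E,B)$, written in the reversed time of \eqref{U}, in one of two situations:
\begin{itemize}
\item[(a)] $V$ and $B$ are constant and $\cK(V^\top,B)=\R^n$;
\item[(b)] each $P_j$ has rank one and $\cK(V(t)^\top,B(t))=\R^n$ for $t\in E$.
\end{itemize}
In case (b) we shrink $E$, keeping $|E|>0$, by the theorems of Lebesgue and Egorov. We may then assume that the same entries of $V(t)$ and $B(t)$ are nonzero for all $t\in E$. We may also assume that these entries of $B(t)$, and the means of these entries of $V$ over $(t,t+h)$, have modulus at least $c_0>0$ for $t\in E$ and $0<h\le h_0$.

For an interval $J$, put $\cO(J)=\int_{E\cap J}\int_G|B^\top U|\,dx\,dt$. Our aim is
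\begin{equation}\label{single}
\|U(T)\|\le C\,\cO((0,T)).
\end{equation}
Take $x_0\in G$ and $N$ as in Proposition \ref{split}. Let $\omega_0\Subset G$ be a ball with centre $x_0$ and radius less than $1/N$, and let $\omega_1$ be the concentric ball of half the radius. For $J=(t_0,t_0+s)\subset(0,T)$, let $J'$ be its second half and $J''$ its last quarter.

Call a bounded measurable row vector $b(t)$ \emph{observed} if, for every integer $p\ge1$, there are $p'$ and $s_0>0$ such that the conditions
\begin{equation}\label{small}
s\le s_0,\qquad0<\eta\le e^{-1/s},\qquad\|U(t_0)\|\le1,\qquad\cO(J)\le\eta^{p'}
\end{equation}
imply that $\|b(t)\nabla U(t)\|_{C^p(\overline\omega_0)}\le\eta^p$ for all $t\in E\cap J'$ outside a set of measure $\eta^p$. Observed vectors form a linear space.

\begin{proposition}\label{all}
Every constant row vector is observed.
\end{proposition}

\begin{proof}
{\it Step 1.} By \eqref{reg}, any fixed $C^l(\overline\omega_0)$ norm of $U$ and $U_t$ is at most $1/\eta$ on $J'$, if $s_0$ is small. Chebyshev's inequality and the interpolation inequality
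\[
\|g\|_{C^p(\overline\omega_0)}\le C\|g\|_{L^1(\omega_0)}^{1/2}\|g\|_{C^{2p+d}(\overline\omega_0)}^{1/2}
\]
then have two consequences. First, the rows of $B^\top$ are observed. Second, $b$ is observed as soon as, for every $p$, conditions of the form \eqref{small} imply $\int_{E\cap J'}\int_{\omega_0}|b\nabla U|\le C\eta^{p-1}$.

{\it Step 2. If $b$ is observed, so is $bP_j$.} Given $p$, we can ensure that $\|b\nabla U\|_{C^N}\le\eta^{pN}$ on $E\cap J'$ outside a set of measure $\eta^p$. Apply Proposition \ref{split} at each $x\in\omega_0$, with $\eta^p$ in place of $\eta$. It gives $|bP_j\nabla U(x,t)|\le\eta^p$ for $t\in E\cap J'$ outside a set of measure $2\eta^p$. Integrating in $t$ and then in $x$, we obtain the bound required in Step 1.

{\it Step 3.} Let $b=bP_j$ be constant and observed. Write $\overline V$ for the mean of $V$ over $(t,t+h)$. Suppose that $b'$ is a constant vector and that, for some $l$ and $c_1>0$, $b\overline VP_l$ is a multiple of $b'$ by a factor of modulus at least $c_1$, for all $t\in E$ and all small $h$. We claim that $b'$ is observed.

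Let $L$ be a large integer. We can ensure that $\|b\nabla U\|_{C^{N+2}}\le\eta^{3L}$ on a set $E_*\subset E\cap J'$ whose complement in $E\cap J'$ has measure at most $\eta^{3L}$. Divide $J'$ into at most $\eta^{-L}$ intervals of length at most $\eta^L$. In each of them, discard the points within $\eta^{2L}$ of the supremum of $E_*$ in that interval. This removes measure at most $\eta^L$. For each remaining $t\in E_*$ there is $h\in[\eta^{2L},\eta^L]$ with $t+h\in E_*$. Since $b\cA U=A_j(bU)$,
\[
b\overline VU(t)=\frac{bU(t+h)-bU(t)}h-\frac1h\int_t^{t+h}\Big[A_j(bU(t'))+bV(t')\big(U(t')-U(t)\big)\Big]dt'.
\]
Take the gradient, and compare $U(t')$ with $U(t)$ using the bound on $U_t$. We get $\|b\overline V\nabla U(t)\|_{C^N}\le C\eta^{L-1}$. Choose $L=pN+2$. The exceptional set in Proposition \ref{split} does not depend on the row vector, so we may use $b\overline V$ there, as in Step 2. This gives $\int_{E\cap J'}\int_{\omega_0}|b'\nabla U|\le C\eta^{p-1}$ and proves the claim.

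{\it Step 4.} In case (a), Step 3 applies with $b'=bVP_l$. Hence the transposed columns of all the matrices \eqref{words} are observed, and they span the space. In case (b), Step 2 shows that the coordinate vector $e_i^\top$ is observed if the $i$th row of $B$ is nonzero on $E$. Step 3 passes from $e_i^\top$ to $e_l^\top$ if $V_{il}\ne0$ on $E$. By assumption, every index is reached in this way.
\end{proof}

Next we fill in the gaps of $E$.

\begin{proposition}\label{local}
For every $L\ge1$ there are $\delta,s_0,C_L>0$ with the following property. If $s\le s_0$ and $|J\setminus E|\le\delta s$, then for every solution $U$ there is a solution $c$ of $c'=Vc$ such that
\begin{equation}\label{loc}
\sup_{t\in J''}\|U(t)-c(t)\|_{L^2(\omega_1)}\le e^{C_L/s}\cO(J)+e^{-L/s}\|U(t_0)\|.
\end{equation}
\end{proposition}

\begin{proof}
Normalize $\|U(t_0)\|=1$ and put $\eta=e^{-(L+2)/s}$. Take $p'$ from Proposition \ref{all} for $p=1$ and the coordinate vectors. If $\cO(J)>\eta^{p'}$, then \eqref{loc} holds with $c=0$ and $C_L$ large. Otherwise $|\nabla U|\le C\eta$ on $\omega_0$ at all times of $J'$ outside a set of measure $2\delta s$. If $\delta<1/12$, each $t\in J''$ is preceded by such a time $t'\in[t-3\delta s,t]$.

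Let $\tilde c'=V\tilde c$, with $\tilde c(t')$ equal to the mean of $U(t')$ on $\omega_0$. Then $Z=U-\tilde c$ solves the differential equation in \eqref{U}, is bounded in $L^2(\omega_0)$, and satisfies $|Z(t')|\le C\eta$ on $\omega_0$. We use an exponential weight, as in the Davies--Gaffney estimate. Take $\chi\in C_c^\infty(\omega_0)$, nonnegative and equal to $1$ within a distance $r_0>0$ of $\omega_1$. Put $\lambda=r_0^{-1}\log(1/\eta)$ and $g=\chi e^{-\lambda\operatorname{dist}(x,\omega_1)}$. Then $|\nabla g|\le\lambda g+C\eta$, so
\[
\frac d{dt}\|gZ\|^2\le C\lambda^2\|gZ\|^2+C\eta^2.
\]
Hence $\|Z(t)\|_{L^2(\omega_1)}\le C\eta e^{C\lambda^2\delta s}$. If $\delta$ is small in terms of $L$, this is at most $\e:=Ce^{-(L+1)/s}$.

Thus $U(t)$ is within $\e$ of a constant in $L^2(\omega_1)$, for every $t\in J''$. Let $\bar c(t)=\int\chi_1U(t)\,dx$, where $\chi_1\in C_c^\infty(\omega_1)$ has integral $1$. Then $\|U-\bar c\|_{L^2(\omega_1)}\le C\e$ and
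\[
\bar c'-V\bar c=\sum_j\int(A_j\chi_1)P_j(U-\bar c)\,dx=O(\e).
\]
So $\bar c$ is within $C\e$ of an exact solution $c$ on $J''$. This proves \eqref{loc} for small $s_0$.
\end{proof}

\subsection{Observability Inequality And Null Controllability}

\begin{proof}[Proof of Theorem \ref{thm4} under $(H_1)$]
{\it Step 1.} Apply Lemma \ref{carl} on $\Omega\times J''$ to $Y=U-c$, whose boundary value is $-c$. The weight $\tau^3e^{2\Phi}$ is bounded, and it is at least $e^{-C/s}$ on the middle half of $J''$. The lemma therefore bounds both $Y$ and $c$ there. Hence
\[
\|U(t_0+s)\|\le e^{C_0/s}\sup_{J''}\|U-c\|_{L^2(\omega_1)},
\]
with $C_0$ independent of $J$. Use Proposition \ref{local} with $L=C_0+1$. For $s\le s_0$ and $|J\setminus E|\le\delta s$, we get
\begin{equation}\label{step}
\|U(t_0+s)\|\le e^{C_1/s}\cO(J)+e^{-1/s}\|U(t_0)\|.
\end{equation}

{\it Step 2.} We use the telescoping argument of \cite{Mi,PW}. Let $t_*\in(0,T)$ be a density point of $E$. Put $\kappa=C_1/(C_1+1)$, $t_l=t_*+\kappa^lh$, $J_l=(t_{l+1},t_l)$ and $s_l=|J_l|$. For small $h$, \eqref{step} applies to every $J_l$. Since $s_{l+1}=\kappa s_l$, it reads
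\[
e^{-C_1/s_l}\|U(t_l)\|-e^{-C_1/s_{l+1}}\|U(t_{l+1})\|\le\cO(J_l).
\]
Summation over $l\ge0$ gives \eqref{single}.

{\it Step 3. Several actuators.} In the setting of Theorem \ref{thm2}, \eqref{obs} follows from \eqref{single} in case (b). In the setting of Theorem \ref{thm1}, let $\Pi_k$ be the orthogonal projection onto $\cK_k=\cK(M,B_k)$. It commutes with the symmetric matrices $P_j$, and
\[
\Pi_kM^\top=\Pi_kM^\top\Pi_k,\qquad B_k^\top=B_k^\top\Pi_k.
\]
Choose an orthonormal basis of $\cK_k$ consisting of common eigenvectors of the $P_j$. In this basis, $\Pi_kU$ solves a system of the form \eqref{U}, of size at most $n$, which is in case (a). So $\|\Pi_kU(T)\|$ is bounded by a multiple of the $k$th term in \eqref{obs}. By \eqref{kalman}, $|\xi|\le C\sum_k|\Pi_k\xi|$ on $\R^n$, and \eqref{obs} follows.
\end{proof}

By \eqref{obs}, the map $(B_k^\top w|_{G_k\times E_k})_k\mapsto-\langle y_0,w(0)\rangle$ is a linear form of norm at most $C\|y_0\|$ on a subspace of $\prod_kL^1(G_k\times E_k)^{m_k}$. The Hahn--Banach theorem represents it by bounded functions $u_k$. The identity
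\[
\langle y(T),w_T\rangle=\langle y_0,w(0)\rangle+\sum_k\int_{E_k}\int_{G_k}u_k\cdot B_k^\top w\,dx\,dt
\]
shows that these controls give $y(T)=0$. Under $(H_1)$, this proves Theorem \ref{thm2} and the sufficiency in Theorem \ref{thm1}.

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix a point $x_0\in G_k$ and distinct monomials $f_1,\dots,f_p$ in the derivatives of the $a_j$. Choose $p$ finite jets on which the values of these monomials form an invertible matrix. By Hermite interpolation, some polynomial tuple has these jets at $p$ distinct points. For that tuple the $f_i$ are linearly independent polynomials in $x$. Hence some minor of their Taylor coefficients at $x_0$ is a nonzero polynomial in the jet of $(a_1,\dots,a_r)$. It is nonzero on an open dense set of tuples. There are countably many choices of monomials, so $(H_1)$ holds, with no index left out, on a residual set.

Algebraic independence was used only through Proposition \ref{split}, and Section 4.3 does not use it. That proposition holds in a neighbourhood of each tuple of the residual set. There are finitely many choices of the $P_j$ of size at most $n$, and finitely many $G_k$, so one neighbourhood serves for all of them. The union of these neighbourhoods is open and dense.
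\end{proof}

\section{Observability estimate and Null controllability for degenerate systems}

Assume $(H_2)$. Lemma \ref{carl} does not reach the degenerate point. We show instead that, at suitably chosen times, little of the solution lies near the endpoints.

\subsection{Some Observability Results}

Let $U(T)\ne0$, so that $U(t)\neq0$ on $[0,T]$. We use the frequency $\Lambda(t)=-\langle\cA U,U\rangle/\|U\|^2$ from the classical proof of backward uniqueness \cite{BT}. It is locally absolutely continuous on $(0,T]$, and
\[
\Lambda'\|U\|^2=-2\|(\cA+\Lambda)U\|^2-2\langle(\cA+\Lambda)U,VU\rangle.
\]
Therefore
\begin{equation}\label{freq}
F:=K^2-\Lambda'\ge\frac{\|(\cA+\Lambda)U\|^2}{\|U\|^2},\qquad\big|(\log\|U\|)'+\Lambda\big|\le K.
\end{equation}
The first lemma is a resolvent estimate of Hautus type; compare \cite{DM}.

\begin{lemma}\label{nonconc}
Let $A=\partial_x(x^\alpha\partial_x)$ with $\alpha\in[0,2)$, and put $\gamma=1-\alpha/2$. For $u\in D(A)$, $\lambda\ge1$ and $\lambda^{-1/2}\le\e\le1/4$,
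\[
\|u\|^2_{L^2((0,\e)\cup(1-\e,1))}\le C\e^{\gamma/2}\big(\|u\|^2+\lambda^{-1}\|(A+\lambda)u\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $f=(A+\lambda)u$, $e=\lambda u^2+x^\alpha u'^2$, $I(x)=\int_0^xe$ and $S=\lambda\|u\|^2+\|f\|^2$. Then $I(1)\le CS$, and a direct computation gives
\[
\Big(xe+\frac\alpha2x^\alpha uu'\Big)'=\gamma e+\Big(2xu'+\frac\alpha2u\Big)f.
\]
Integrate from $0$ to $x\ge\e$, using $xe\ge0$ and the fact that $x^\alpha uu'\to0$ at $0$ for $u\in D(A)$. Since $x^\gamma\ge\lambda^{-1/2}$, we have $|x^\alpha uu'|\le xe/2$ at $x$, and the integral of the last term is $O(x^\gamma S)$. Hence $\gamma I\le2xI'+Cx^\gamma S$, that is,
\[
(x^{-\gamma/2}I)'\ge-Cx^{\gamma/2-1}S.
\]
So $I(\e)\le C\e^{\gamma/2}S$. On $[1/2,1]$ we have $|e'|\le C(e+f^2)$, and thus $e\le CS$. Dividing by $\lambda$ proves the lemma.
\end{proof}

Choose $\psi_*\in C^\infty([0,1])$, positive in $(0,1)$, equal to $x+x^2$ to the left of $\omega_1$ and to $1/x-1$ to its right. For $a=x^\alpha$ with any $\alpha\in[0,2)$,
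\begin{equation}\label{convex}
g_*:=4a\psi_*''+2a'\psi_*'\ge\psi_*\quad\text{outside }\omega_1.
\end{equation}
Indeed, $g_*\ge8x^\alpha+2\alpha x^{\alpha-1}\ge2x$ on the left, and $g_*=(8-2\alpha)x^{\alpha-3}$ on the right. Given $t_1$ and a large number $k$, put
\[
\sigma=k(t-t_1),\qquad\varphi=\psi_*(x)e^{-\sigma^2/4},\qquad\e=k^{-1/10}.
\]
On $\{\varphi\ge\e\}$ we have $\min\{x,1-x\}\ge\e/C$ and $|\sigma|\le C\sqrt{\log k}$.

\begin{lemma}\label{window}
There are $K_0\ge1$ and $C$ such that, for large $k$, if $U$ solves \eqref{U} near $\{\varphi\ge\e\}$, then $Z=e^{k^2(t-t_1)}U$ satisfies
\[
\|Z\|_{L^2(\varphi\ge3\e)}\le e^{C\sqrt k}\|Z\|_{L^2(\omega_1\times\{|\sigma|\le K_0\})}+k^Ce^{-k^{2/5}}\big\||Z|+|Z_x|\big\|_{L^2(\varphi\ge\e)}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Apply \eqref{id} to each component $Y$ of $\chi(\varphi/\e)U$, with
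\[
\Phi=k^2(t-t_1)+\sqrt k\,\varphi,\qquad\mu=-a\Phi_{xx}.
\]
The terms in $v_x^2$ cancel, and there are no boundary terms. Put $g=4a\Phi_{xx}+2a'\Phi_x$. By \eqref{conj} and $2S_1S_2\le\frac12(S_1+S_2)^2$,
\[
\iint Hv^2\le\iint e^{2\Phi}|Y_t-(aY_x)_x|^2,
\]
where
\[
H=\Phi_{tt}+4a\Phi_x\Phi_{xt}+(\Phi_t+2a\Phi_x^2)g+(a(a\Phi_{xx})_x)_x-\tfrac14g^2.
\]
On $\{\varphi\ge\e\}$,
\[
H=k^{5/2}e^{-\sigma^2/4}\Big[g_*+\Big(\frac{\sigma^2}4-\frac12\Big)\psi_*\Big]+O(k^2).
\]
By \eqref{convex}, the bracket is at least $\psi_*/2$ outside $\omega_1$. The same holds in $\omega_1$ when $|\sigma|\ge K_0$, for a fixed $K_0$. So $H\ge k^{12/5}/4$ outside $\omega_1\times\{|\sigma|\le K_0\}$, while $|H|\le Ck^{5/2}$ inside.

Sum over the components and absorb the coupling term. The terms containing derivatives of $\chi$ are supported in $\{\e\le\varphi\le2\e\}$, and their coefficients are bounded by $k^C$. Comparing the values of $e^{\sqrt k\varphi}$ on the three sets gives the result, since $\sqrt k\,\e=k^{2/5}$.
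\end{proof}

\subsection{Observability Inequality And Null Controllability}

\begin{proof}[Proof of Theorem \ref{thm4} under $(H_2)$]
Condition \eqref{nonres} passes to subfamilies of exponents. By Step 3 of Section 3.2, it therefore suffices to prove \eqref{single}. If it fails, there is a sequence of solutions with $\|U(T)\|=1$ and $\cO:=\cO((0,T))\to0$.

{\it Step 1. Selection of a frequency.} By the theorems of Lebesgue and Egorov, there is a compact $E_*\subset E\cap(0,T)$ of positive measure such that $|(t-s,t+s)\setminus E|=o(s)$ uniformly for $t\in E_*$. By \eqref{freq}, the function $\tilde\Lambda=\Lambda+K^2(T-t)+1$ is nonincreasing, and $\tilde\Lambda'=-F$. The intervals
\[
I_p=\{t:2^{p-1}\le\tilde\Lambda(t)<2^p\},\qquad p\ge1,
\]
cover $(0,T]$. So, for each solution, there is $p$ with $|E_*\cap I_p|\ge|E_*|/(2p^2)$. Along a subsequence, either $p$ is bounded or $p\to\infty$.

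{\it Step 2. Bounded $p$.} After a further extraction, there is $t_0\in E_*$ such that $\Lambda$ is uniformly bounded on $[t_0,T]$. By \eqref{freq}, $U(t_0)$ is bounded in the form domain of $\cA$, which is compactly embedded in $L^2$. In the limit we get a solution $U$ on $[t_0,T]$ with $\|U(T)\|=1$, with zero observation, and with $U(t_0)$ in the form domain.

Let $J=(t_0,t_0+s)$. For each $L$ and all small $s$, Proposition \ref{local} gives $c$, bounded uniformly in $s$, such that $Y=U-c$ is $O(e^{-L/s})$ in $L^2(\omega_1)$ on $J''$. Let $O$ be an interval with $\omega_1\Subset O\Subset(0,1)$. Let $\psi$ be the corresponding function in Lemma \ref{carl}, let $\epsilon>0$, and take $\chi$ as in Lemma \ref{window}. Apply Lemma \ref{carl} on $O\times J''$ to $\chi(\psi/\epsilon)Y$, which has zero boundary values.

The source term is bounded in $L^2$ and supported in $\{\psi\le2\epsilon\}$. Let $J_*$ be a sufficiently small fixed fraction of $J''$ around its midpoint. On $\{\psi\ge3\epsilon\}\times J_*$, the function $\Phi$ exceeds its supremum over $\{\psi\le2\epsilon\}\times J''$ by at least $c_1/s$, for some $c_1>0$. For large $L$, it follows that
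\[
\|U-c\|_{L^2(\{\psi\ge3\epsilon\}\times J_*)}\le Ce^{-c_1/s}.
\]
Letting $s\to0$, we see that $U(t_0)$ is constant on $\{\psi\ge3\epsilon\}$. As $\epsilon$ and $O$ are arbitrary, it is constant on $(0,1)$. It vanishes at $x=1$, so $U(t_0)=0$. This contradicts $\|U(T)\|=1$.

{\it Step 3. Large $p$: choice of a time.} Split $E_*\cap I_p$ into three consecutive parts of equal measure. For $t$ in the middle part, the interval $W_t$ with centre $t$ and radius $p2^{-p/2}$ lies in $I_p$. Also $\int_{I_p}F\le2^p$. By Fubini's theorem, there is $t_1$ in the middle part such that
\begin{equation}\label{typical}
\int_WF\le Cp^3k,\qquad\text{where }W=W_{t_1},\quad k=\Lambda(t_1)^{1/2}\asymp2^{p/2}.
\end{equation}
Hence $|\Lambda-k^2|\le Cp^3k$ on $W$. Put $R=\|U(t_1)\|$ and $Z=e^{k^2(t-t_1)}U$. By \eqref{freq},
\begin{equation}\label{flat}
e^{-Cp^4}R\le\|Z(t)\|\le e^{Cp^4}R\quad\text{for }t\in W.
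\end{equation}
The set $\{\varphi\ge\e\}$ lies in $(0,1)\times W$. Since $\Lambda\le Ck^2$ on $W$, the last norm in Lemma \ref{window} is at most $e^{Cp^4}R$.

By \eqref{typical}, $F(t)\le Cp^3k^2$ for at least half of the times with $|\sigma|\le1$. At these times, apply Lemma \ref{nonconc} to each component, with $\lambda=\Lambda(t)$ and a fixed multiple of $\e$. By \eqref{freq}, the part of $\|U(t)\|^2$ that lies in $\{\varphi<3\e\}$ is at most $Cp^3$ times a fixed positive power of $\e$, relative to the whole. This tends to zero. Therefore
\begin{equation}\label{lower}
\|Z\|_{L^2(\varphi\ge3\e)}\ge e^{-Cp^4}R.
\end{equation}

{\it Step 4. Large $p$: the observation.} Apply Proposition \ref{local} with $J=\{-13K_0<\sigma<3K_0\}$ and $L=272K_0^2$. This is allowed for large $p$, because $t_1\in E_*$. Here $s=16K_0/k$ and $J''=\{-K_0<\sigma<3K_0\}$. By \eqref{flat}, $\|U(t_0)\|\le e^{14K_0k}R$, so
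\[
\sup_{J''}\|U-c\|_{L^2(\omega_1)}\le e^{Ck}\cO+e^{-3K_0k}R.
\]
At the right end of $J''$ we have $\|U\|\le e^{-3K_0k+Cp^4}R$. Since $|c|$ varies by a bounded factor, $|c|\le e^{Ck}\cO+e^{-3K_0k+Cp^4}R$ on $J''$. Consequently
\[
\|Z\|_{L^2(\omega_1\times\{|\sigma|\le K_0\})}\le e^{Ck}\cO+e^{-k}R.
\]
Insert this and \eqref{lower} in Lemma \ref{window}:
\[
e^{-Cp^4}R\le e^{Ck}\cO+\big(e^{C\sqrt k-k}+e^{Cp^4-k^{2/5}}\big)R.
\]
Since $k\asymp2^{p/2}$, the last term is absorbed, and $R\le e^{Ck}\cO$.

Finally, $\Lambda\ge k^2/C$ on the last third of $E_*\cap I_p$. This set lies after $t_1$ and has measure at least $1/(Cp^2)$. So \eqref{freq} gives
\[
1=\|U(T)\|\le Ce^{-k^2/(Cp^2)}R\le Ce^{Ck-k^2/(Cp^2)}\cO\longrightarrow0.
\]
This contradiction proves \eqref{single}.
\end{proof}

The duality argument of Section 3.2 now gives Theorem \ref{thm2} and the sufficiency in Theorem \ref{thm1} under $(H_2)$.

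\subsection{Negative Null Controllability}

It remains to prove that \eqref{kalman} is necessary. The argument is the same under both hypotheses. Suppose that $\cK=\sum_k\cK(M,B_k)\ne\R^n$, and let $Q$ be the orthogonal projection onto $\cK^\perp$. Then $Q$ commutes with the $P_j$, $QM=QMQ$ and $QB_k=0$. For any controls, $z=Qy$ therefore solves
\[
z_t=(\cA+QMQ)z,\qquad z(0)=Qy_0.
\]
The operator $\cA+QMQ$ generates an analytic semigroup, and such a semigroup is injective. Hence $y(T)\ne0$ whenever $Qy_0\ne0$. This completes the proof of Theorem \ref{thm1}. \qed

\begin{thebibliography}{99}

\bibitem{ALL} K. Agbo Bidi, T. Liard and P. Lissy, A Silverman--Meadows-type criterion for the null controllability of time-dependent coupled heat equations with non-diagonalizable diffusion matrices, arXiv:2611.12336.

\bibitem{AAHM} E. M. Ait Ben Hassi, F. Ammar Khodja, A. Hajjaj and L. Maniar, Carleman estimates and null controllability of coupled degenerate systems, arXiv:1111.3665.

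\bibitem{AFM} E. M. Ait Benhassi, M. Fadili and L. Maniar, On algebraic condition for null controllability of some coupled degenerate systems, arXiv:1705.03044.

\bibitem{AK1} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, J. Evol. Equ. 9 (2009).

\bibitem{AK2} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A generalization of the Kalman rank condition for time-dependent coupled linear parabolic systems, Differ. Equ. Appl. 1 (2009).

\bibitem{BGM} J. A. Ball, G. Groenewald and T. Malakorn, Structured noncommutative multidimensional linear systems, SIAM J. Control Optim. 44 (2005).

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973).

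\bibitem{CL} X. Chen and K. Le Balc'h, Observability from measurable sets for strongly coupled parabolic systems, arXiv:2610.31876.

\bibitem{CoL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, Invent. Math. 198 (2014).

\bibitem{DL1} M. Duprez and P. Lissy, Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order, arXiv:1701.05555.

\bibitem{DL2} M. Duprez and P. Lissy, Positive and negative results on the internal controllability of parabolic equations coupled by zero and first order terms, arXiv:1701.05318.

\bibitem{DM} T. Duyckaerts and L. Miller, Resolvent conditions for the control of parabolic equations, J. Funct. Anal. 263 (2012).

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

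\bibitem{GT} M. Gonz\'alez-Burgos and L. de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force, Port. Math. 67 (2010).

\bibitem{Gr} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{Jo} J. Johnson, K\"ahler differentials and differential algebra, Ann. of Math. 89 (1969).

\bibitem{Ke} K. S. Kedlaya, \emph{$p$-adic Differential Equations}, Cambridge University Press, 2010.

\bibitem{LM} C.-G. Lefter and E.-A. Melnig, Internal controllability of parabolic systems with star and tree like couplings, arXiv:2112.01384.

\bibitem{LR} A. H. Lightstone and A. Robinson, \emph{Nonarchimedean Fields and Asymptotic Expansions}, North-Holland, 1975.

\bibitem{Lin} C.-T. Lin, Structural controllability, IEEE Trans. Automat. Control 19 (1974).

\bibitem{LiZ} P. Lissy and E. Zuazua, Internal observability for coupled systems of linear partial differential equations, SIAM J. Control Optim. 57 (2019).

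\bibitem{LWY} Y. Liu, W. Wu and D. Yang, Null controllability of two kinds of coupled parabolic systems with switching control, arXiv:2308.08752.

\bibitem{LuZ} Q. L\"u and E. Zuazua, Robust null controllability for heat equations with unknown switching control mode, Discrete Contin. Dyn. Syst. 34 (2014).

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010).

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013).

\bibitem{Z} E. Zuazua, Switching control, J. Eur. Math. Soc. 13 (2011).

\end{thebibliography}

\end{document}
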